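# Is the Ball the Hardest Head? Isoperimetric Error Bounds for Source Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study point-source localization when the head is an arbitrary bounded open set in $d\ge2$ dimensions, the sensors lie on its surface, and the signal decays as a power law with exponent $\alpha>0$. For a ball of radius $R$, Barnes, Guo, Dytso and Grover obtained the asymptotic lower bound $\frac{d^2\sigma^2R^{2\alpha+2}}{n\alpha^2PK}$ on the minimax mean-squared error. We determine when this expression is an *upper* bound for other shapes. Among convex heads of a given volume with optimally placed sensors, the ball is the unique hardest head if $d\le 2\alpha+2$, and the risk is unbounded otherwise. In the same range, every head, convex or not, has an explicit sensor layout under which the Fisher information at every point is at least that at the center of the ball. The risk of this layout is at most five times that of the ball. Among Lipschitz heads of a given surface area, the ball is the hardest exactly when $d\le2\alpha+3$. At the critical dimension $d=2\alpha+4$ the comparison reverses, and the ball is the easiest head of its volume.

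## 1 INTRODUCTION

Locating a neural event from electrodes on the scalp is a basic task in electroencephalography (EEG), and its theoretical analysis usually begins by replacing the head with a ball. Barnes et al. (2026) analyzed this model for $K$ sensors that each take $n$ measurements, in Gaussian noise of variance $\sigma^2$, of a signal of power $P$ with decay exponent $\alpha$. They showed that the minimax mean-squared error is asymptotically at least

$$\frac{d^2\sigma^2R^{2\alpha+2}}{n\alpha^2PK}.\tag{1}$$

When $d\le2\alpha+2$, they also showed that uniformly placed sensors attain (1) for sources near the center.

Real heads are not balls, and it is not clear in which direction (1) is wrong for them. Flattening a ball at constant volume brings its deepest point closer to the scalp. It also enlarges the scalp, spreads the sensors more thinly, and leaves some directions less well measured than others. We therefore ask: *is the ball the hardest head of its size?*

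The answer depends on the dimension and the decay exponent, and we find the exact thresholds. Both physical cases, $d=3$ with $\alpha=1$ (point charge) or $\alpha=2$ (dipole decay), lie below them. In these cases (1) is a guarantee for every convex head with the volume of the ball, and for every Lipschitz head with its surface area.

The main difficulty is that one layout must serve all source positions at once, with no symmetry to say where the worst position is. We bound the inverse Fisher information by a geometric mean over directions, and then construct layouts for which such means can be controlled at every point.

### 1.1 Relation to Prior Work

Mosher et al. (1993) computed Cramér–Rao bounds numerically in a spherical head. The closest work to ours is Barnes et al. (2026), whose model we use and who found the critical dimension $d=2\alpha+4$. Their upper bound relies on rotational symmetry and is local. Ours hold throughout the head and contain their rate as a special case.

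In sensor placement, exact optimal geometries are known when the source position is approximately given (Zhao et al., 2013). Worst-case placement over a region has been treated by numerical optimization (Chepuri et al., 2013; Duggal et al., 2026). We are not aware of an earlier sharp comparison between regions. Jafarpour (2026) showed that the sphere is the worst monitor of a given volume for sensing a diffusing chemical. That problem reduces to capacitance and polarizability, and it has no worst case over source positions.

The deepest point that we use for convex heads is the $r^{-d}$-center of O'Hara (2012), who proved its uniqueness and the extremality of the ball for the associated potential. The reversal at $d=2\alpha+4$ follows quickly from classical potential theory. Tang and Wang (2026) proved sharp upper bounds on the volume of superlevel sets of Riesz potentials with exponent below $d$. Our Theorem 4 gives a sharp lower bound for exponents at least $d$.

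### 1.2 Paper Outline

Section 2 sets up the problem and defines three sensor layouts. Section 3 gives lower bounds. Section 4 proves the main results, Theorems 2–4. Section 5 works out a head-shaped example, and Section 6 states what remains open.

## 2 TECHNICAL PRELIMINARIES

A *head* is a nonempty bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$. A *layout* is a probability measure $\mu$ on $\partial\Omega$ that is not concentrated on an affine hyperplane. As in Section 4 of Barnes et al. (2026), we observe $N=nK$ independent pairs $(S_i,Y_i)$ with

$$S_i\sim\mu,\qquad Y_i=\sqrt P\,\|S_i-\theta\|^{-\alpha}+Z_i,$$

where $Z_i\sim\mathcal N(0,\sigma^2)$ is independent of $S_i$ and $\theta\in\Omega$ is unknown. Throughout,

$$p=2\alpha+2 .$$

The Fisher information matrix of one pair is $\frac{\alpha^2P}{\sigma^2}M_\mu(\theta)$, where

$$M_\mu(\theta)=\int\frac{(s-\theta)(s-\theta)^T}{\|s-\theta\|^{p+2}}\,\mathsf d\mu(s)$$

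is positive definite. By *the Fisher information* we mean the trace of the information matrix. Define

$$V(\Omega,\mu)=\sup_{\theta\in\Omega}\mathsf{Tr}\big(M_\mu(\theta)^{-1}\big),\qquad V(\Omega)=\inf_\mu V(\Omega,\mu).$$

The following standard fact, proved in the appendix, identifies these quantities as minimax constants.

**Proposition 1.** *If $\Theta\subset\Omega$ is nonempty, compact, and the closure of its interior, then*

$$\lim_{N\to\infty}N\inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta-\theta\|^2=\frac{\sigma^2}{\alpha^2P}\max_{\theta\in\Theta}\mathsf{Tr}\big(M_\mu(\theta)^{-1}\big).$$

We call one head *harder* than another if it has larger $V$. Let $\omega_d$ be the volume of the unit ball, and define $R$ by $|\Omega|=\omega_dR^d$. The rate (1) corresponds to $V=d^2R^p$.

Write $\mathbb E_u$ for the average over the unit sphere, and $\mathsf{GM}(w)=\exp\mathbb E_u\log w(u)$ for the geometric mean. The distance from $\theta$ to the scalp in direction $u$, and the *depth* of $\theta$, are

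$$\rho_\theta(u)=\inf\{t>0:\theta+tu\notin\Omega\},\qquad D(\theta)=\mathsf{GM}(\rho_\theta).$$

Let $D_*=\sup_\theta D(\theta)$. Jensen's inequality and polar coordinates give

$$D(\theta)^d\le\mathbb E_u\,\rho_\theta(u)^d\le R^d.\tag{2}$$

For convex $\Omega$, equality throughout holds only if $\Omega$ is a ball centered at $\theta$.

**Proposition 2** (see O'Hara, 2012). *If $\Omega$ is convex, then $D$ is continuous, tends to zero at $\partial\Omega$, and has a unique maximizer.*

*Proof.* Each map $\theta\mapsto\rho_\theta(u)$ is concave. For $\theta\ne\theta'$, the functions $\rho_\theta$ and $\rho_{\theta'}$ differ near the direction of $\theta'-\theta$. Hence $\log D$ is strictly concave. If a supporting hyperplane with outer normal $e$ is at distance $\delta$ from $\theta$, then $\rho_\theta(u)\le\delta/\langle u,e\rangle$ on half of the sphere. Thus $D(\theta)=O(\sqrt\delta)$. □

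### 2.1 Sensor Layouts

(i) If $\Omega$ has Lipschitz boundary, the *uniform layout* $\mu_{\rm unif}$ is normalized surface measure.

(ii) If $\Omega$ is convex, put the origin at the maximizer of $D$. The *cone layout* is

$$\mathsf d\mu_{\rm cone}(s)=\frac{\langle s,\nu(s)\rangle}{d\,|\Omega|}\,\mathsf dS(s),$$

where $\nu$ is the outer unit normal and $\mathsf dS$ is surface measure. A patch of scalp receives sensors in proportion to the volume of the cone joining it to the deepest point.

(iii) For any head, the *ray layout* $\mu_{\rm ray}$ is the law of $X+\rho_X(e)e$, where $X$ is uniform in $\Omega$ and $e$ is an independent uniform direction. In words, start at a random point, travel in a random direction, and place a sensor at the first exit. This measure is not concentrated on a hyperplane, because $X$ lies between its exits in the directions $\pm e$.

On a ball, all three layouts are uniform.

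## 3 MINIMAX LOWER BOUNDS

We have $\mathsf{Tr}(M^{-1})\ge d^2/\mathsf{Tr}(M)$ for every positive definite $M$. Averaging $\mathsf{Tr}(M_\mu(\theta))$ over a probability measure $\pi$ on $\Omega$ therefore gives, for every layout,

$$\frac{d^2}{V(\Omega,\mu)}\le\inf_\theta\mathsf{Tr}(M_\mu(\theta))\le\sup_{s\in\partial\Omega}\int\|s-\theta\|^{-p}\,\mathsf d\pi(\theta).\tag{3}$$

For the ball $B_R$, a point mass at the center gives the bound of Barnes et al. (2026),

$$V(B_R)\ge d^2R^p.\tag{4}$$

**Theorem 1.**

*(i) For $L\ge1$, the box $Q_L=(-2L,2L)\times(-1,1)^{d-1}$ has $V(Q_L)\ge d^2L/2$.*

*(ii) If $p>d-1$ and $\Omega$ is convex with inradius $r$, then $V(\Omega)\ge c\,|\Omega|\,r^{p-d}$, where $c=c(d,p)>0$.*

*(iii) If $p=d-2$, then every head has $V(\Omega)\ge d^2R^p$.*

*Proof.* (i) Let $\pi$ be uniform on $[-L,L]\times\{0\}$. On its support, $\|s-\theta\|\ge\max(1,|s_1-\theta_1|)$. The right side of (3) is therefore at most $\frac1{2L}\big(2+\frac2{p-1}\big)\le 2/L$.

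(ii) Center a largest inscribed ball at the origin, and let $\pi$ be uniform on $\Omega/2$. Every point of $\Omega/2$ is at distance at least $r/2$ from $\partial\Omega$. By John (1948), $\Omega$ lies in the $d$-fold dilate of an inscribed ellipsoid, whose shortest semi-axis is at most $r$. So $\Omega$ lies in a slab of width $2dr$, and the right side of (3) is at most

$$\frac{2^d\,dr}{|\Omega|}\int_{\mathbb R^{d-1}}\max(r/2,\|y\|)^{-p}\,\mathsf dy=C(d,p)\,\frac{r^{d-p}}{|\Omega|}.$$

(iii) Let $\Theta\subset\Omega$ be compact with volume $\omega_dR_1^d>0$. Its Newtonian equilibrium probability measure $\pi$ satisfies $\int\|s-\theta\|^{2-d}\mathsf d\pi(\theta)\le1/\mathrm{Cap}(\Theta)$ for all $s\in\mathbb R^d$ (Landkof, 1972). Balls minimize capacity at given volume (Lieb and Loss, 2001, Ch. 11), so $\mathrm{Cap}(\Theta)\ge R_1^{d-2}$. Apply (3) and let $R_1\uparrow R$. □

**Remark 1.** The volume and the surface area of $Q_L$ are both of order $L$, and $V(t\Omega)=t^pV(\Omega)$. By (i), $V$ is unbounded over boxes of a given volume if $p<d$, and over boxes of a given surface area if $p<d-1$. The ball, for which $V$ is finite, cannot be the hardest head in these ranges.

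## 4 ACHIEVABLE MINIMAX RATES

Away from the center of a ball the information matrix need not be isotropic, so its trace does not control the risk. The first two lemmas handle this without losing a constant.

**Lemma 1.** *For every positive definite $d\times d$ matrix $C$,*

$$\mathbb E_u\log\|Cu\|\ge\log\frac{\mathsf{Tr}(C)}{d}.$$

*Proof.* We use the classical integral

$$\frac1{2\pi}\int_0^{2\pi}\log\sqrt{a^2\cos^2\varphi+b^2\sin^2\varphi}\;\mathsf d\varphi=\log\frac{a+b}2,\qquad a,b>0.\tag{5}$$

Take $C=\mathrm{diag}(c_1,\dots,c_d)$ and condition on $u_3,\dots,u_d$. Put $t^2=u_1^2+u_2^2$ and $q=\sum_{j\ge3}c_j^2u_j^2$. By (5), the conditional mean of $\log\|Cu\|$ is

$$\log\frac{\sqrt{q+t^2c_1^2}+\sqrt{q+t^2c_2^2}}2 .$$

Since $c\mapsto\sqrt{q+t^2c^2}$ is convex, replacing two eigenvalues by their mean does not increase $\mathbb E_u\log\|Cu\|$. Repeatedly averaging the largest and smallest eigenvalues drives all of them to $\mathsf{Tr}(C)/d$. The claim follows by continuity. □

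**Lemma 2.** *Let $w$ be a measurable function on the sphere, bounded between positive constants. If $M\succeq\mathbb E_u[w(u)uu^T]$, then $\mathsf{Tr}(M^{-1})\le d^2/\mathsf{GM}(w)$.*

*Proof.* Put $C=M^{-1}$. By Jensen's inequality and Lemma 1,

$$\mathsf{Tr}(C)=\mathsf{Tr}(CMC)\ge\mathbb E_u\big[w(u)\|Cu\|^2\big]\ge\mathsf{GM}(w)\,\frac{\mathsf{Tr}(C)^2}{d^2}.\qquad\square$$

We first compare heads of equal surface area.

**Theorem 2.** *Let $\Omega$ have Lipschitz boundary of area $d\omega_dR_A^{d-1}$. If $d\le2\alpha+3$, then*

$$V(\Omega,\mu_{\rm unif})\le d^2R^p\Big(\frac{R_A}{R}\Big)^{d-1}\le d^2R_A^p.\tag{6}$$

*The ball maximizes $V$ among Lipschitz heads of a given surface area if and only if $d\le2\alpha+3$.*

*Proof.* The radial projection from $\theta$ of $\partial\Omega$ onto the unit sphere has Jacobian at most $\|s-\theta\|^{1-d}$. Apply the area formula and keep only the first boundary point on each ray. This gives

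$$M_{\mu_{\rm unif}}(\theta)\succeq R_A^{1-d}\,\mathbb E_u\big[\rho_\theta(u)^{d-1-p}uu^T\big].$$

By Lemma 2, $\mathsf{Tr}(M_{\mu_{\rm unif}}(\theta)^{-1})\le d^2R_A^{d-1}D(\theta)^{p-d+1}$. The last exponent is nonnegative. Thus (6) follows from (2) and the isoperimetric inequality $R\le R_A$. The final assertion follows from (4) and Remark 1. □

In particular, $V(B_R)=d^2R^p$ in this range. To compare heads of equal volume, we must remove the factor $(R_A/R)^{d-1}$, which can be arbitrarily large. For convex heads, the cone layout does this.

**Theorem 3.** *Let $\Omega$ be convex.*

*(i) If $d\le2\alpha+3$, then $V(\Omega,\mu_{\rm cone})\le d^2R^dD_*^{\,p-d}$.*

*(ii) If $d\le2\alpha+2$, then*

$$V(\Omega)\le V(B_R)=d^2R^p,$$

*with equality only for balls. If $d>2\alpha+2$, then $V$ is unbounded over convex heads of a given volume.*

*(iii) If $d<2\alpha+3$ and $r$ is the inradius, then $V(\Omega)$ and $V(\Omega,\mu_{\rm cone})$ both equal $|\Omega|\,r^{p-d}$ up to factors depending only on $d$ and $\alpha$.*

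*Proof.* (i) Write $\mu=\mu_{\rm cone}$, and recall that $D(0)=D_*$. Fix $\theta$ and parametrize the boundary by $s=\theta+\rho_\theta(u)u$. The measure $\langle s-\theta,\nu\rangle\,\mathsf dS$ becomes $d\omega_d\rho_\theta(u)^d$ times the uniform probability measure on directions. Hence

$$M_\mu(\theta)=R^{-d}\,\mathbb E_u\Big[\frac{\langle s,\nu\rangle}{\langle s-\theta,\nu\rangle}\,\rho_\theta(u)^{d-p}\,uu^T\Big].\tag{7}$$

Compare the ray from $\theta$ with the parallel ray from the origin. The endpoint $\rho_0(u)u$ of the latter lies on the inner side of the supporting hyperplane at $s$, so

$$\langle s,\nu\rangle\ge\rho_0(u)\langle u,\nu\rangle,\qquad\langle s-\theta,\nu\rangle=\rho_\theta(u)\langle u,\nu\rangle>0 .$$

Thus Lemma 2 applies with $w=R^{-d}\rho_0\,\rho_\theta^{\,d-1-p}$, and it gives

$$\mathsf{Tr}\big(M_\mu(\theta)^{-1}\big)\le d^2R^d\,\frac{D(\theta)^{p-d+1}}{D_*}.\tag{8}$$

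Since $p\ge d-1$ and $D(\theta)\le D_*$, this proves (i).

(ii) The inequality follows from (i) and (2), and the unboundedness is Remark 1. Suppose that $\Omega$ is not a ball. Then $D_*<R$, so the inequality is strict if $p>d$.

For $p=d$ we perturb the layout. Let $h(s)=\|s\|^{-d}-\int\|t\|^{-d}\mathsf d\mu(t)$, which is not $\mu$-almost everywhere zero, and let $\mu_\varepsilon=(1+\varepsilon h)\mu$. By (7), $M_\mu(0)=I_d/(dR^d)$. Therefore

$$\frac{\partial}{\partial\varepsilon}\mathsf{Tr}\big(M_{\mu_\varepsilon}(0)^{-1}\big)\Big|_{\varepsilon=0}=-d^2R^{2d}\int h^2\,\mathsf d\mu<0 .$$

By continuity, there is a $\delta>0$ such that the derivative is negative whenever $\|\theta\|\le\delta$ and $0\le\varepsilon\le\delta$. For $0<\varepsilon\le\delta$, the maximum of $\mathsf{Tr}(M_{\mu_\varepsilon}(\theta)^{-1})$ over $\|\theta\|\le\delta$ is then below $d^2R^d$.

For $\|\theta\|>\delta$, Proposition 2 gives $D(\theta)\le(1-c)D_*$ with $c>0$. By (8),

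$$\mathsf{Tr}\big(M_{\mu_\varepsilon}(\theta)^{-1}\big)\le\frac{1-c}{1-\varepsilon\|h\|_\infty}\,d^2R^d .$$

Hence $V(\Omega,\mu_\varepsilon)<d^2R^d$ for small $\varepsilon>0$.

(iii) The incenter has depth at least $r$. As in Theorem 1(ii), $\Omega$ lies in a slab of width $2dr$, say with normal $e$. So $\rho_\theta(u)\le2dr/|\langle u,e\rangle|$, and $r\le D_*\le C(d)\,r$. Combine (i) with Theorem 1(ii). □

**Remark 2.** On the unit ball, $\langle s-\theta,\nu\rangle=\rho_\theta(u)\,(\rho_\theta(u)+\rho_\theta(-u))/2$. At $d=2\alpha+4$, that is $p=d-2$, pairing $u$ with $-u$ in (7) gives

$$M_\mu(\theta)=\mathbb E_u\Big[\frac{2\rho_\theta(u)}{\rho_\theta(u)+\rho_\theta(-u)}\,uu^T\Big]=\frac{I_d}{d}.$$

This is Newton's chord argument; see Mora et al. (2025) for related anisotropic potentials. With Theorem 1(iii), it shows that at the critical dimension the ball *minimizes* $V$ among all heads of its volume.

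We now drop convexity. A general head may have many deep regions, and a single center is no longer enough. The ray layout allows us to work one chord at a time.

**Lemma 3.** *Let $b$ be a positive continuous function on the unit sphere. For each two-dimensional subspace $H$, let $\phi_H$ be a positive $C^1$ function on the unit circle of $H$, jointly continuous in $(H,u)$ together with its derivative. Suppose that $\psi_H=b-\phi_H$ is nonnegative and that*

$$|\phi_H(u)-\phi_H(v)|\le\big(\psi_H(u)+\psi_H(v)\big)\sin\angle(u,v)\tag{9}$$

*for all unit vectors $u,v\in H$. Then for every head, every $\theta\in\Omega$, and every $p\ge d$,*

$$\int b\Big(\frac{s-\theta}{\|s-\theta\|}\Big)\frac{\mathsf d\mu_{\rm ray}(s)}{\|s-\theta\|^p}\ge R^{-p}\exp\mathbb E_{H,u}\log\phi_H(u),\tag{10}$$

*where $H$ is uniformly random and $u$ is uniform on its unit circle.*

*Proof.* Take $\theta=0$. Both sides of (10) are continuous in $p$, so we may assume $p>d$. Let $F$ and $G_H$ be the extensions of $b$ and $\phi_H$ that are homogeneous of degree $-p$.

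*Step 1: two points.* We claim that for nonzero $s,t\in H$,

$$\big(\|s\|^2-\|t\|^2\big)\big(G_H(s)-G_H(t)\big)\le\|s-t\|^2\big[(F-G_H)(s)+(F-G_H)(t)\big].\tag{11}$$

By symmetry and homogeneity, take $s=u$ and $t=\lambda v$, with $0<\lambda\le1$ and unit vectors $u,v$ at angle $\beta$. By (9), the left side is at most

$$(1-\lambda^2)\big(\phi_H(u)-\phi_H(v)\big)\le(1-\lambda^2)\sin\beta\,\big(\psi_H(u)+\psi_H(v)\big).$$

Cauchy–Schwarz gives $(1-\lambda^2)\sin\beta+2\lambda\cos\beta\le1+\lambda^2$. Equivalently, $(1-\lambda^2)\sin\beta\le\|s-t\|^2$. Since $\psi_H(v)\le\lambda^{-p}\psi_H(v)$, (11) follows.

*Step 2: one line.* Fix a unit vector $e$ and a nonzero $y\in e^\perp$. Put $H=\mathrm{span}(y,e)$ and $g(z)=z\,G_H(y+ze)$. The line $y+\mathbb Re$ meets $\Omega$ in countably many open segments. Consider one with endpoints $t=y+z_1e$ and $s=y+z_2e$, and length $\ell=z_2-z_1>0$. Since $z_1+z_2=(\|s\|^2-\|t\|^2)/\ell$, (11) gives

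$$g(z_2)-g(z_1)=\frac\ell2\big(G_H(s)+G_H(t)\big)+\frac{z_1+z_2}2\big(G_H(s)-G_H(t)\big)\le\frac\ell2\big(F(s)+F(t)\big).$$

The function $g'$ is integrable and has integral zero over $\mathbb R$. Summing over the segments,

$$\sum_j\frac{\ell_j}2\big(F(s_j)+F(t_j)\big)\ge-\int_{\{z:\,y+ze\notin\Omega\}}g'(z)\,\mathsf dz.\tag{12}$$

*Step 3: all lines.* Integrate (12) over $y\in e^\perp$ and average over $e$. By the definition of the ray layout and the symmetry $e\mapsto-e$, the left side becomes $|\Omega|\int F\,\mathsf d\mu_{\rm ray}$.

On the right, fix $x=y+ze=ru$ with $r=\|x\|$. Write $e=\eta u+\sqrt{1-\eta^2}\,\tau$, with $\tau$ a unit vector orthogonal to $u$. Then $H=\mathrm{span}(u,\tau)$ and

$$g'(z)=r^{-p}\Big[(1-p\eta^2)\,\phi_H(u)+\eta\sqrt{1-\eta^2}\;\partial_\tau\phi_H(u)\Big].$$

This is $O(r^{-p})$, so Fubini's theorem applies on the complement of $\Omega$. For uniform $e$, the variables $\eta$ and $\tau$ are independent, $\eta$ is symmetric, and $\mathbb E\eta^2=1/d$. With $\bar\phi(u)=\mathbb E_\tau\phi_H(u)$, we obtain

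$$|\Omega|\int F\,\mathsf d\mu_{\rm ray}\ge\frac{p-d}d\int_{\mathbb R^d\setminus\Omega}\bar\phi\Big(\frac{x}{\|x\|}\Big)\frac{\mathsf dx}{\|x\|^p}.\tag{13}$$

*Step 4: rearrangement.* Define $\tilde\rho$ by $\tilde\rho(u)^d=d\int_{\{r>0:\,ru\in\Omega\}}r^{d-1}\mathsf dr$. Then $\mathbb E_u\tilde\rho^{\,d}=R^d$, so $\mathsf{GM}(\tilde\rho)\le R$. Because $r^{-p}$ is decreasing,

$$\int_{\{r>0:\,ru\notin\Omega\}}r^{d-1-p}\,\mathsf dr\ge\int_{\tilde\rho(u)}^\infty r^{d-1-p}\,\mathsf dr=\frac{\tilde\rho(u)^{d-p}}{p-d}.$$

The right side of (13) is therefore at least $\omega_d\,\mathbb E_u[\bar\phi\,\tilde\rho^{\,d-p}]$. By Jensen's inequality, this is at least $\omega_dR^{d-p}\exp\mathbb E_{H,u}\log\phi_H(u)$. Divide by $|\Omega|=\omega_dR^d$. □

**Theorem 4.** *If $d\le2\alpha+2$, then for every head $\Omega$ and every $\theta\in\Omega$,*

$$\mathsf{Tr}\big(M_{\mu_{\rm ray}}(\theta)\big)\ge R^{-p}\qquad\text{and}\qquad\mathsf{Tr}\big(M_{\mu_{\rm ray}}(\theta)^{-1}\big)\le5\,d^2R^p.$$

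*The first bound is an equality at the center of a ball. If $d>2\alpha+2$, then no choice of layouts satisfies either bound for all heads, even up to a constant factor.*

*Proof.* The first bound is Lemma 3 with $b=\phi_H=1$.

For the second, put $C=M_{\mu_{\rm ray}}(\theta)^{-1}$ and $f(u)=\|Cu\|$. Let $m_H$ be the maximum of $f$ on the unit circle of $H$, and take

$$b=f^2,\qquad\phi_H=\frac{2f^3}{5m_H}.$$

Then $\psi_H\ge\frac35f^2$. For unit vectors $u,v\in H$ at angle $\beta$, write $u=v\cos\beta+v^\perp\sin\beta$ with a unit vector $v^\perp\in H$. This shows that $f(u)\le f(v)+m_H\sin\beta$, and the same holds with $u,v$ exchanged. Hence

$$|\phi_H(u)-\phi_H(v)|\le\tfrac25\big(f(u)^2+f(u)f(v)+f(v)^2\big)\sin\beta\le\tfrac35\big(f(u)^2+f(v)^2\big)\sin\beta,$$

which verifies (9). By (5), the geometric mean of $f$ on the unit circle of $H$ is at least $m_H/2$. Together with Lemma 1, this gives

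$$\mathbb E_{H,u}\log\phi_H(u)\ge\log\tfrac15+2\,\mathbb E_u\log f(u)\ge\log\frac{\mathsf{Tr}(C)^2}{5d^2}.$$

The left side of (10) equals $\mathsf{Tr}(CM_{\mu_{\rm ray}}(\theta)C)=\mathsf{Tr}(C)$. Therefore $\mathsf{Tr}(C)\le5d^2R^p$.

Finally, suppose $p<d$. The proof of Theorem 1(i) shows that every layout on $Q_L$ has $\inf_\theta\mathsf{Tr}(M_\mu(\theta))\le2/L$. Since $R^{-p}$ is of order $L^{-p/d}$, both bounds fail by an unbounded factor as $L\to\infty$. □

**Remark 3.** Let $p\ge d$, and let $a_1,\dots,a_k>0$ sum to one. Then for any points $\theta_i$ and any $\lambda>0$,

$$\Big|\Big\{x:\sum_ia_i\|x-\theta_i\|^{-p}>\lambda\Big\}\Big|\ge\omega_d\,\lambda^{-d/p},$$

with equality when the points coincide. Indeed, this set is a head containing the $\theta_i$, and the sum equals $\lambda$ on its boundary. Integrating the sum against $\mu_{\rm ray}$ gives $\lambda\ge R^{-p}$. For $p\le d-2$, Tang and Wang (2026, Theorem 1.1) give exactly the opposite inequality for potentials of probability densities.

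## 5 AN EXAMPLE

Consider a spheroidal head with semi-axes $10$, $8$ and $8$ cm, and take $\alpha=2$. In units of $8$ cm, $R^3=5/4$ and $\rho_0(u)^{-2}=1-\frac9{25}u_1^2$. Direct calculation gives

$$\Big(\frac{R_A}R\Big)^2=\frac{1+\frac{25}{12}\arcsin\frac35}{2(5/4)^{2/3}}\approx1.0085,\qquad\Big(\frac{D_*}R\Big)^3=\frac45\exp\Big(-\frac32\int_0^1\log\big(1-\tfrac9{25}t^2\big)\mathsf dt\Big)\approx0.9807 .$$

By Theorem 2, the risk with uniformly placed sensors is at most $1.009$ times (1). By Theorem 3, the risk with the cone layout is at most $0.981$ times (1).

For a lower bound, use $\mathsf{Tr}(M^{-1})\ge\mathsf{Tr}(C)^2/\mathsf{Tr}(CMC)$ with $C=\mathrm{diag}(8/5,1,1)$. Every layout satisfies

$$\mathsf{Tr}(CM_\mu(0)C)\le\max_{0\le t\le1}\big(1+\tfrac{39}{25}t\big)\big(1-\tfrac9{25}t\big)^3=\tfrac43\big(\tfrac{12}{13}\big)^3 .$$

Hence no layout achieves less than $0.878$ times (1). For this head the spherical formula overstates the optimal risk, but only modestly.

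## 6 CONCLUSIONS

The ball is the hardest convex head of its volume exactly when $d\le2\alpha+2$, and the hardest Lipschitz head of its surface area exactly when $d\le2\alpha+3$. It becomes the easiest head of its volume at $d=2\alpha+4$. For a convex head in three dimensions, the minimax risk scales as the volume times the inradius to the power $2\alpha-1$.

Two questions remain. (i) For nonconvex heads of a given volume, Theorem 4 is sharp for the Fisher information and for the range of dimensions, but it bounds the risk only within a factor of five. We expect the true factor to be one, and have not proved this. (ii) Our model has known source power, no dipole orientation, and a homogeneous medium. We do not know whether the ball stays extremal without these assumptions.

## Appendix

## A PROOF OF PROPOSITION 1

Let $x_\theta(s)=\sqrt P\|s-\theta\|^{-\alpha}$ and $J(\theta)=\int\nabla_\theta x_\theta\nabla_\theta x_\theta^T\,\mathsf d\mu=\alpha^2PM_\mu(\theta)$.

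*Lower bound.* The model is differentiable in quadratic mean, with nonsingular information matrix $J/\sigma^2$. By the local asymptotic minimax theorem (Van der Vaart, 2000, Theorem 8.11), the lower limit of $N$ times the minimax risk on any neighborhood of $\theta$ is at least $\sigma^2\mathsf{Tr}(J(\theta)^{-1})$. Apply this at the interior points of $\Theta$ and use continuity.

*Upper bound.* We use a one-step estimator. All constants below are uniform over $\Theta$. The difference $\|s-\theta\|^2-\|s-\theta'\|^2$ is affine in $s$ with slope $2(\theta'-\theta)$, and $\mu$ has nonsingular covariance. Distances between $\Theta$ and $\partial\Omega$ lie in a compact subinterval of $(0,\infty)$. Hence

$$c\|\theta-\theta'\|\le\|x_\theta-x_{\theta'}\|_{L^2(\mu)}\le\sup_{\partial\Omega}|x_\theta-x_{\theta'}|\le C\|\theta-\theta'\|.$$

Let $\tilde\theta$ be the least-squares estimate from the first $m=\lceil N^{9/10}\rceil$ observations, taken over a $1/N$-net of $\Theta$ with $O(N^d)$ points. Let $\theta^*$ be a net point nearest to $\theta$, and let $\theta'$ be a net point at distance $\delta\ge N^{-1/3}$ from $\theta$. For large $N$, the independent variables

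$$(Y_i-x_{\theta'}(S_i))^2-(Y_i-x_{\theta^*}(S_i))^2$$

have mean at least $c\delta^2$ and sub-Gaussian norm $O(\delta)$. Their sum over $i\le m$ is nonpositive with probability at most $e^{-cm\delta^2}$. By a union bound, $\|\tilde\theta-\theta\|\le N^{-1/3}$ outside an event of probability $O(N^de^{-cN^{7/30}})$.

Now set

$$\widehat\theta=\tilde\theta+\frac1{N-m}\sum_{i>m}\xi_i,\qquad\xi_i=\big(Y_i-x_{\tilde\theta}(S_i)\big)\,J(\tilde\theta)^{-1}\nabla_\theta x_{\tilde\theta}(S_i).$$

Given $\tilde\theta$, the $\xi_i$ are independent and identically distributed. When $\|\tilde\theta-\theta\|\le N^{-1/3}$, Taylor's theorem gives

$$\mathbb E[\xi_i\mid\tilde\theta]=\theta-\tilde\theta+O(N^{-2/3}),\qquad\mathbb E[\|\xi_i\|^2\mid\tilde\theta]=\sigma^2\mathsf{Tr}(J(\tilde\theta)^{-1})+O(N^{-2/3}).$$

On the exceptional event, the conditional mean-squared error is $O(1)$. Therefore

$$\sup_{\theta\in\Theta}N\,\mathbb E_\theta\|\widehat\theta-\theta\|^2\le\sigma^2\max_{\theta\in\Theta}\mathsf{Tr}(J(\theta)^{-1})+o(1).\qquad\square$$
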